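\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\hat{\widehat}
\def\tilde{\widetilde}
\def\pr{{\rm pr}}
\def\var{{\rm var}}
\def\tr{{\rm tr}}
\def\Id{{\rm Id}}
\def\cH{{\cal H}}
\def\cL{{\cal L}}
\def\cP{{\cal P}}
\def\cZ{{\cal Z}}

\begin{document}

\title{Rate-Optimal Randomization and Adjustment for Ranked Covariates in Sequential Trials of Known Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After suitable covariate adjustment, the limiting variance of an estimated average treatment effect does not depend on the randomization scheme. First-order theory therefore cannot tell which covariates to balance, or what balancing adds to adjustment. We answer these questions for the loss, defined as $n^2$ times the excess of the mean squared error over the efficiency bound. We assume independent and identically distributed patients, a known sample size $n$, and a ranked list of covariate features with bounded leverage and well-conditioned second moments. For any number of arms and any allocation ratio, we construct a sequential scheme under which the final imbalance of the $j$th feature has variance $O\{\min(j,n)\}$ for all $j$ at once. Keeping such a bound throughout the trial would cost a factor $\log n$. If the conditional response variances are bounded and the squared regression coefficients are bounded by a nonincreasing summable sequence $\lambda_j$, then the minimax loss over all estimators and all sequential covariate-adaptive schemes preserving the allocation ratio has order $\sum_j\min(j,n)\min(\lambda_j,1/n)$, up to an additive $O(1/n)$. One scheme and one unbiased estimator attain this order for every such sequence. When the smoothness of the regression functions exceeds half the covariate dimension, the relative excess variance is the square of the best possible with a fixed number of strata, and the number of patients lost tends to zero. The results concern orders of magnitude, and the constants in the upper bounds are very large.
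\end{abstract}

\section{Introduction}

Suppose that $n$ patients enter a clinical trial one at a time, and that each must be given one of $k\geq2$ treatments on arrival, with target proportions $\pi_1,\ldots,\pi_k$. Baseline covariates can be used twice in such a trial. They can guide the assignments, as in stratified permuted blocks \citep{Zelen} and minimization \citep{Taves,PS}, and they can be adjusted for in the analysis. How much the first use adds to the second has long been debated; see \citet{Smith} and \citet{Senn}.

\citet{YYS} gave a model free answer at first order. They stratify on the discrete covariate $Z$ used in randomization and adjust for further covariates $X$ within strata. The limiting distribution of their estimator is the same under simple randomization, stratified schemes and minimization; for the estimator without $X$, see also \citet{BCS}. More generally, covariate-adaptive schemes with a fixed allocation ratio cannot improve on the efficiency bound of \citet{Hahn}; see \citet{Armstrong}. \citet{YYS} close by asking how $Z$ and $X$ should be chosen and how small strata should be combined. Their invariance theorem shows why these questions are difficult: the limiting variance ignores the design, and it always favors adjusting for more covariates.

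The cost of using covariates appears at the next order, and is traditionally expressed as a number of patients lost. In a correct linear model with a fixed number $p$ of covariates, about $p$ patients are lost under simple randomization and about $p/5$ under the biased coin of \citet{Atk82}; see \citet{Smith} and \citet{Atk02}. \citet{Bhat} study optimal sequential allocation in that model by dynamic programming. When all covariates are seen before any assignment is made, \citet{Kallus}, \citet{Harshaw} and \citet{Cyt} study designs that balance large classes of functions. The last paper is the closest to ours. For two equal arms and an unadjusted estimator, it obtains relative excess variance $n^{-\min(2\nu/d,1)}$, up to logarithmic factors, adaptively over the Sobolev smoothness $\nu$ in dimension $d$, and it proves a lower bound of order $n^{-2\nu/d}$.

For sequential trials, \citet{TZ} analyze a version of the biased coin of \citet{Ma} with $p=o(n)$ features. Under moment conditions, they place its expected squared imbalance between the orders $p^2$ and $n^{\epsilon}p^{2-\epsilon}$. Online discrepancy theory supplies other algorithms \citep{ALS,KRR,Aden}, the first of which was adapted to experiments by \citet{Arbour}. With two equal arms, the last two achieve the order $p^2$ for a single chosen $p$, and applied to rescaled features they give the $j$th feature an imbalance variance $O(j\log n)$. None of these results determines the best that a sequential design and an estimator can do together.

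In this paper we determine this optimum, up to constants, for a trial of known size whose covariate features are ranked in advance and satisfy the usual conditions of series estimation. Our main idea is to let the number of features being balanced shrink with the number of patients still to come. The resulting scheme balances the $j$th feature as well as simple randomization would in a trial of $O(j)$ patients, for all $j$ simultaneously (Theorem \ref{th:balance}). No sequential scheme does better on the first $K$ features once $K$ exceeds a constant, and no scheme can maintain this balance at all interim times (Theorem \ref{th:limits}). Combined with a cross-fitted estimator, the scheme gives exactly unbiased estimation, and valid Wald intervals when the fitted regression functions are consistent (Theorem \ref{th:inference}).

The main result, Theorem \ref{th:minimax}, concerns bounded conditional variances and regression coefficients whose squares are bounded by a nonincreasing summable sequence $\lambda_j$. Up to an additive $O(1/n)$, the minimax loss over all estimators and all sequential covariate-adaptive schemes that preserve the allocation ratio has order
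\[
\sum_j\min(j,n)\,\min(\lambda_j,1/n),
\]
and one scheme and one estimator attain it without knowing the $\lambda_j$'s. For schemes based on a fixed number of strata, the factor $\min(j,n)$ is replaced by $n$, up to an additive constant (Theorem \ref{th:discrete}). In smooth problems the loss therefore diverges under such schemes, whatever the analysis, while under the proposed scheme it tends to zero.

\section{Preliminaries}

Let $W$ be the vector of baseline covariates and $Y^{(a)}$ the potential response under treatment $a=1,\ldots,k$. Let $I_{ia}=1$ if patient $i$ receives treatment $a$ and $I_{ia}=0$ otherwise, so that the observed response is $Y_i=\sum_aI_{ia}Y_i^{(a)}$. The proportions $\pi_a$ are positive and sum to one, and $n\geq2$ is known. For two fixed arms $t\neq s$, the parameter of interest is $\theta=E(Y^{(t)}-Y^{(s)})$. We write $\mu_a(W)=E(Y^{(a)}\mid W)$, $\|f\|^2=Ef(W)^2$, and $|\cdot|$ for the Euclidean norm.

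The first condition concerns the patients. The second concerns a list of known functions $\phi_1\equiv1,\phi_2,\ldots$ of $W$, called features and ranked by their expected importance. The list has length $p\leq\infty$, and we put $\phi^K=(\phi_1,\ldots,\phi_{\min(K,p)})^T$.
\begin{description}
\item (C1) The vectors $(W_i,Y_i^{(1)},\ldots,Y_i^{(k)})$, $i=1,\ldots,n$, are independent copies of $(W,Y^{(1)},\ldots,Y^{(k)})$, and every $Y^{(a)}$ is square integrable.
\item (C2) There is a known $B\geq1$ such that, for every $K\geq1$, $|\phi^K(w)|^2\leq BK$ for all $w$, and the eigenvalues of $E\{\phi^K(W)\phi^K(W)^T\}$ lie in $[1/B,B]$.
\end{description}
Condition (C2) is familiar from series estimation \citep{BCCK}, and examples are given in \S5. It does not require the distribution of $W$ to be known. Let $\cH_K$ be the span of the components of $\phi^K$, with $\cH_0=\{0\}$, and let $P_K$ be the orthogonal projection onto $\cH_K$. The part of $f$ left unexplained by the first $K$ features is measured by
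\[
e_K(f)=\|f-P_Kf\|^2 .
\]

We compare all randomization schemes with the following property.
\begin{description}
\item (C3) The assignment of patient $i$ is a function of $W_1,\ldots,W_i$ and of auxiliary random numbers that are independent of all patient data. Moreover, $\pr(I_{ia}=1\mid W_1,\ldots,W_n)=\pi_a$ for all $i$ and $a$.
\end{description}
The second part says that the allocation ratio is preserved, as is also required by \citet{YYS}. Condition (C3) holds for simple randomization and stratified permuted blocks. Under equal allocation it holds for minimization and for every other sequential covariate-adaptive rule that treats the arms symmetrically. It excludes the use of responses in randomization.

The efficiency bound for $\theta$ is $\sigma^2/n$, where
\[
\sigma^2=E\{\var(Y^{(t)}\mid W)/\pi_t+\var(Y^{(s)}\mid W)/\pi_s\}+\var\{\mu_t(W)-\mu_s(W)\}.
\]
An estimator is any function of the observed data and the auxiliary random numbers. We define the loss of a scheme and an estimator $\hat\theta$ as
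\begin{equation}\label{loss}
\cL_n=n^2\{E(\hat\theta-\theta)^2-\sigma^2/n\}.
\end{equation}
The relative excess variance is $\cL_n/(n\sigma^2)$. When it is small, the trial is about as precise as an ideal trial with $n-\cL_n/\sigma^2$ patients, so $\cL_n/\sigma^2$ is a model free version of the number of patients lost.

Throughout, $\delta\in(0,\min_a\pi_a/4]$ is the largest amount by which we allow our own scheme to bias an assignment probability. The letters $c$ and $C$ denote positive constants that depend only on $B$, $\delta$ and the $\pi_a$'s, and may change from line to line.

\section{Balancing Ranked Covariates}

We call the proposed scheme countdown randomization. The odd-numbered and the even-numbered patients form two series, which are randomized separately with independent random numbers. This separation is needed only for the analysis in \S4. We describe one series, numbering its patients consecutively.

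The series is cut into phases, each containing half of the patients still to come, rounded up. The task of a phase is to cancel the random imbalance created in the preceding phase. We first solve this task for real numbers, by defining a map $F$ from inputs $u_i\in[-1/2,1/2]$ to corrections $F_i(u)\in[-\delta/2,\delta/2]$. Let $M=M(B,\delta)$ be the integer specified in (\ref{Mchoice}) of the Supplementary Material, and let $\Lambda_1=M$ and $\Lambda_{h+1}=\Lambda_h^2$.

Consider a phase with $r$ patients. The next phase begins with one round for each $h\geq1$ such that $\Lambda_h^5\leq r$. The number of patients, the number of features and the step size in round $h$ are
\[
m_h=\lfloor 2^{-h-2}r\rfloor,\qquad K_h=\lfloor r/\Lambda_h^5\rfloor,\qquad \gamma_h=\Lambda_h/r .
\]
The rounds fit because, for $r\geq2$, the next phase has at least $r/4$ patients. Round $h$ proceeds as follows.
\begin{description}
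\item Step 1. Let $y$ consist of the $r$ inputs of the preceding phase and the corrections made in rounds $1,\ldots,h-1$ of the current phase. Let $\Phi$ have rows $\phi^{K_h}(W_i)^T$ for the same patients. Put $S_0=\Pi\Phi^Ty$, where $\Pi$ projects onto the eigenspaces of $\Phi^T\Phi$ with eigenvalues at most $12Br$.
\item Step 2. When the $l$th patient of the round arrives, with feature vector $\psi_l=\phi^{K_h}(W)$, compute
\[
\rho_l=\gamma_h\psi_l^TS_{l-1},\qquad S_l=S_{l-1}-\rho_l\psi_l .
\]
The correction for this patient is the point of $[-\delta/2,\delta/2]$ nearest to $-\rho_l$.
\end{description}
Patients who belong to no round have correction zero. Thus $F_i(u)$ depends only on $u_1,\ldots,u_{i-1}$ and $W_1,\ldots,W_i$. Step 2 is a linear form of minimization, since it moves against the current imbalance in the features of the new patient. It is also a randomized Kaczmarz iteration \citep{SV}.

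To turn corrections into assignments, let $c_0=0$ and $c_a=\pi_1+\cdots+\pi_a$. For patient $i$, draw $U_i$ uniformly on $(0,1)$, put $u_i=1/2-U_i$, and for $a=1,\ldots,k-1$ define recursively
\begin{equation}\label{dither}
c_{ia}=c_a+F_i(u)+F_i(v_{\cdot a}),\qquad \bar I_{ia}=1(U_i\leq c_{ia}),\qquad v_{ia}=\bar I_{ia}-c_{ia}-u_i .
\end{equation}
With $\bar I_{i0}=0$ and $\bar I_{ik}=1$, the assignment is $I_{ia}=\bar I_{ia}-\bar I_{i,a-1}$. This is well defined because $|c_{ia}-c_a|\leq\delta$. The device in (\ref{dither}) is the subtractive dither of signal processing \citep{Schuchman}, which splits the error of a biased coin into two uniform variables. In a similar spirit, \citet{Aden} writes a random sign as a sum of steps of three coupled walks.

\begin{theorem}\label{th:balance}
Assume (C1) and (C2). Countdown randomization satisfies (C3), and the probability of treatment $a$, given the past and the current covariates, is always within $\delta$ of $\pi_a$. For every $a$ and every square integrable $f$,
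\begin{equation}\label{balance}
E\Big\{\sum_i(I_{ia}-\pi_a)f(W_i)\Big\}^2\leq C\sum_{K=0}^{n-1}e_K(f),
\end{equation}
where the sum on the left is over either series or over the whole trial.
\end{theorem}

All proofs are in the Supplementary Material. Under simple randomization the left side of (\ref{balance}) has order $ne_0(f)$. Under countdown randomization, a patient who has $K$ successors is in effect charged only for what the first $K$ features leave unexplained. In particular, the imbalances
\[
D_j(i)=\sum_{l\leq i}(I_{lt}-\pi_t)\phi_j(W_l)
\]
satisfy $ED_j(n)^2\leq C\min(j,n)$ for every $j$. When the features span the indicators of nested strata, dropping features amounts to merging strata as enrollment runs out. Coarsening a partition near a known horizon is also used in dynamic spatial matching \citep{Kanoria}.

The next theorem shows that this balance is the best possible, and that it can be had only by aiming at the final sample size.

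\begin{theorem}\label{th:limits}
Assume (C1) and (C2), consider any scheme satisfying (C3), and let $\tau=\pi_t(1-\pi_t)$.

(i) If $2B^2\leq K\leq p$, then $\sum_{j\leq K}ED_j(n)^2\geq\tau K\min(K,n)/(8B^3)$.

(ii) If $p\geq n$ and $ED_j(i)^2\leq\Gamma j$ for all $i\leq n$ and $j\leq n$, then $\Gamma\geq\tau(\log n)/(32B^3)$.
\end{theorem}

Minimization requires weights $w_j$ for a criterion of the form $\sum_jw_jD_j(n)^2$. By Theorems \ref{th:balance} and \ref{th:limits}(i) and summation by parts, countdown randomization minimizes the expectation of this criterion for all nonincreasing summable weights at once, up to a constant factor and an additive $Cw_1$. Part (ii) shows that the factor $\log n$ mentioned in \S1 cannot be removed by any algorithm whose guarantee holds for all partial sums, as those of \citet{KRR} and \citet{Aden} do.

\section{Inference and Minimax Loss}

For patient $i$, let $\hat g_{ia}$ be an estimate of $\mu_a$ computed from the series that does not contain $i$, the same function being used for all patients of a series. Our estimator is $\hat\theta=n^{-1}\sum_i\hat\theta_i$, where
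\begin{equation}\label{est}
\hat\theta_i=\hat g_{it}(W_i)-\hat g_{is}(W_i)+\frac{I_{it}}{\pi_t}\{Y_i-\hat g_{it}(W_i)\}-\frac{I_{is}}{\pi_s}\{Y_i-\hat g_{is}(W_i)\}.
\end{equation}
This is the usual cross-fitted augmented estimator \citep{Wager,DML}. Let $\hat\sigma^2=n^{-1}\sum_i(\hat\theta_i-\hat\theta)^2$.

\begin{theorem}\label{th:inference}
Assume (C1), (C2), countdown randomization, and $E\|\hat g_{ia}\|^2<\infty$ for $a=t,s$.

(i) The estimator $\hat\theta$ is unbiased, and
\[
0\leq\cL_n\leq C\max_{i}\max_{a=t,s}\ \sum_{K=0}^{n-1}E\,e_K(\mu_a-\hat g_{ia}).
\]

(ii) If the population is fixed, $\sigma^2>0$, and $\max_i\|\hat g_{ia}-\mu_a\|\to0$ in probability for $a=t,s$, then $\hat\sigma^2\to\sigma^2$ in probability and $\sqrt n(\hat\theta-\theta)/\hat\sigma\xrightarrow{d}N(0,1)$.
\end{theorem}

Part (i) is model free and shows how design and analysis combine. A squared error in the $j$th fitted coefficient is multiplied by $\min(j,n)$, whereas under simple randomization it is multiplied by $n$.

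We now specify $\hat g_{ia}$. Patients with $c_{a-1}+\delta<U_i\leq c_a-\delta$ receive treatment $a$ whatever the corrections are, so they form a random sample from the distribution of $(W,Y^{(a)})$. Let $M_1=\lceil4B^2\rceil$, and let $L_*$ be the largest of $1,2,4,\ldots$ with $14M_1L_*\leq n\pi_a/16$. From the first such patients in the other series, form seven groups of size $2M_1L_*$. If $L_*$ does not exist or there are too few such patients, set $\hat g_{ia}=0$.

In each group and for each $K\in\{1,2,4,\ldots,L_*\}$, start from $b=0$ and run stages $L=1,2,4,\ldots,L_*$. Stage $L$ takes the next $M_1L$ patients of the group and applies to each the update
\begin{equation}\label{sgd}
b\leftarrow b+(BL)^{-1}\phi^{\min(L,K)}(W)\{Y-b^T\phi^{\min(L,K)}(W)\}.
\end{equation}
Vectors are padded with zeros where necessary. Call the final vector $b_K$, put $b_{1/2}=0$, and let $X_K^{(0)},\ldots,X_K^{(6)}$ be the values of $b_K-b_{K/2}$ in the seven groups. Level $K$ is kept if the three inner products $X_K^{(1)T}X_K^{(2)}$, $X_K^{(3)T}X_K^{(4)}$ and $X_K^{(5)T}X_K^{(6)}$ all exceed $K/n$, and
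\begin{equation}\label{fit}
\hat g_{ia}=\sum_{K\ {\rm kept}}X_K^{(0)T}\phi^K .
\end{equation}
This combines stochastic gradient descent on a growing sieve \citep{ZS} with a form of block thresholding \citep{Cai}.

Let $\lambda=(\lambda_j)$ satisfy $1=\lambda_1\geq\lambda_2\geq\cdots\geq0$, $\sum_{j\geq2}\lambda_j\leq1$, and $\lambda_j=0$ for $j>p$. The sequence may depend on $n$. Fix a covariate distribution satisfying (C2), and let $\cP(\lambda)$ contain all populations with this covariate distribution such that, for every $a$,
\[
\var(Y^{(a)}\mid W)\leq1,\qquad \mu_a=\sum_j\beta_{aj}\phi_j,\qquad |\beta_{a1}|\leq n,\qquad \beta_{aj}^2\leq\lambda_j\quad(j\geq2).
\]
These are the hyperrectangles of nonparametric theory \citep{DLM}. Treatment effects may be heterogeneous and errors heteroscedastic. The generous bound on the intercepts keeps the worst-case risk finite when an arm can be empty. Define
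\[
\Psi_n(\lambda)=\sum_j\min(j,n)\min(\lambda_j,1/n),\qquad N_n(\lambda)=\sum_jn\min(\lambda_j,1/n).
\]

\begin{theorem}\label{th:minimax}
Assume (C1) and (C2).

(i) Under countdown randomization, the estimator given by (\ref{est}) and (\ref{fit}), which does not depend on $\lambda$, satisfies $\sup_{\cP(\lambda)}\cL_n\leq C\,\Psi_n(\lambda)$ for every $\lambda$ as above. For a fixed population that belongs to a fixed $\cP(\lambda)$ for all large $n$, the fits (\ref{fit}) are consistent in the sense of Theorem \ref{th:inference}(ii).

(ii) For every $\lambda$ as above, every scheme satisfying (C3) and every estimator,
\[
\sup_{\cP(\lambda)}\cL_n\geq c\,\Psi_n(\lambda)-C/n ,
\]
even if the scheme and the estimator use $\lambda$ and the distribution of $W$.
\end{theorem}

Hence the minimax loss has exact order $\Psi_n(\lambda)$ once $n\Psi_n(\lambda)$ exceeds a constant, which happens whenever a sufficiently large constant number of the $\lambda_j$'s are at least $1/n$. The term $C/n$ cannot be dropped. With no covariates and integer values of $n\pi_a$, fixed arm sizes and the difference in means have loss zero, while $\Psi_n(\lambda)=1/n$.

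For comparison, consider schemes that see the covariates only through a discrete $Z$.

\begin{theorem}\label{th:discrete}
Assume (C1) and (C2), and let $Z$ be a function of $W$ with values in a finite set $\cZ$. For every scheme satisfying (C3) that uses the $W_i$'s only through the $Z_i$'s, and every estimator,
\[
\sup_{\cP(\lambda)}\cL_n\geq c\,N_n(\lambda)-C|\cZ| .
\]
Under simple randomization there is an estimator, depending on $\lambda$, with $\sup_{\cP(\lambda)}\cL_n\leq CN_n(\lambda)$.
\end{theorem}

Thus, when $|\cZ|$ is fixed and $N_n(\lambda)\to\infty$, no such scheme improves the order of the loss over simple randomization. In this sense the invariance found by \citet{YYS} persists beyond first order. Theorem \ref{th:minimax} shows that it is a consequence of keeping $Z$ fixed.

To compare the two orders, let $K_*$ be the number of $j$ with $\lambda_j\geq1/n$. Suppose that the remaining terms do not dominate, that is, $\sum_{j>K_*}\min(j,n)\lambda_j=O(K_*^2/n)$. Then
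\[
N_n(\lambda)/n\asymp K_*/n,\qquad \Psi_n(\lambda)/n\asymp(K_*/n)^2 .
\]
In this regime, with $K_*\to\infty$, the best sequential design squares the relative excess variance, and no sequential design does more.

\section{Examples}

\noindent{\bf Many prognostic factors.}
Let $\phi_2,\ldots,\phi_p$ be main effects or interactions of binary factors, coded as $\pm1$, with $2\leq p\leq n$. Condition (C2) holds if the eigenvalues of the second moment matrix of $\phi^p$ lie in $[1/B,B]$. The number of joint strata is irrelevant and may far exceed $n$. Take $\lambda_2=\cdots=\lambda_p=1/p$. For $p$ above a constant, the minimax loss has order $p$ under simple randomization and order $p^2/n$ over all schemes satisfying (C3). A vanishing loss is therefore possible exactly when $p=o(n^{1/2})$.

\medskip
\noindent{\bf Smooth regression functions.}
Let $W$ have a density on $[0,1]^d$ that is bounded away from zero and infinity. Take boundary-corrected wavelets \citep{CDV}, ordered by resolution, with the coarsest level rotated so that $\phi_1=1$. Then (C2) holds. For $\nu$ below the regularity of the wavelets, H\"older--Zygmund smoothness $\nu$ corresponds to $\lambda_j\asymp j^{-1-2\nu/d}$ \citep[\S4.3]{GN}, so that $K_*\asymp n^{d/(d+2\nu)}$. Theorems \ref{th:minimax} and \ref{th:discrete} give the following orders of the minimax loss.

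\begin{center}
\begin{tabular}{lccc}
\hline
 & $\nu<d/2$ & $\nu=d/2$ & $\nu>d/2$\\
\hline
schemes using a fixed discrete $Z$ & $n^{d/(d+2\nu)}$ & $n^{1/2}$ & $n^{d/(d+2\nu)}$\\
all schemes satisfying (C3) & $n^{1-2\nu/d}$ & $\log n$ & $n^{(d-2\nu)/(d+2\nu)}$\\
\hline
\end{tabular}
\end{center}

\noindent The second row is attained without knowledge of $\nu$. With one covariate and $\nu=2$, the loss falls from order $n^{1/5}$ to order $n^{-3/5}$.

The design is also informative without adjustment. On a Sobolev ball $\sum_jj^{2\nu/d}\beta_{aj}^2\leq1$, Theorem \ref{th:inference}(i) with $\hat g_{ia}=0$ gives $\cL_n/n\leq Cn^{-\min(2\nu/d,1)}$. This is the rate of \citet{Cyt}, now without logarithmic factors and with each patient assigned on arrival.

\section{Recommendations and Discussions}

Within our assumptions, the results answer the questions of \citet{YYS} at the level of rates. It suffices to rank the features. The design should balance the $j$th feature until the number of remaining patients has order $j$, so that strata are combined progressively during enrollment. The analysis should adjust for about the first $K_*$ features, as it would under simple randomization, and this choice can be left to the data.

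There are several limitations. First, the constant $M$ produced by our proof is so large that, at realistic sample sizes, countdown randomization as specified coincides with simple randomization. The construction shows what is attainable, but it is not a ready protocol, and we report no numerical study. It would be valuable to know whether ordinary minimization with a shrinking list of factors satisfies (\ref{balance}) with a moderate constant. Theorem \ref{th:discrete} does not rule this out, since it is silent when $|\cZ|$ is large. Second, the guarantees refer to the planned final sample size. By Theorem \ref{th:limits}(ii), the balance in Theorem \ref{th:balance} cannot be extended to all interim times. Third, the ranking is fixed in advance. Sparse classes with unknown support, and schemes that learn the ranking from accumulating responses, are not covered.

\clearpage
\begin{center}
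{\LARGE\bf Supplementary Material}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Technical Proofs}

For a random variable or vector $X$, write $\|X\|_2=(E|X|^2)^{1/2}$. Inequalities between symmetric matrices are in the positive semidefinite order.

\subsection*{Proof of Theorem \ref{th:balance}}

We use the Poincar\'e and concentration inequalities on the cube \citep{Ledoux}, in the following form. If $u$ is uniform on $[-1/2,1/2]^r$ and $\chi$ is an odd function with Lipschitz constant $\ell$, then $E\chi(u)=0$ and
\begin{equation}\label{cube}
E\chi(u)^2\leq E|\nabla\chi(u)|^2\leq\ell^2,\qquad \pr\{|\chi(u)|>x\}\leq2\exp\{-x^2/(2\ell^2)\}.
\end{equation}
Choose the integer $M\geq13B$ so large that, for all $\Lambda\geq M$,
\begin{equation}\label{Mchoice}
\big(12B\Lambda^34^{-\Lambda^5}\big)^{1/2}+\big(24B\Lambda^3e^{-\delta^2\Lambda/(96B^2)}\big)^{1/2}+\big(2B^2\Lambda^2e^{-\sqrt\Lambda/(8B)}\big)^{1/2}\leq\Lambda^{-10}.
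\end{equation}

When the number of features is proportional to $r$, the largest eigenvalue of a Gram matrix of $r$ observations need not be $O(r)$. The first lemma shows that the large eigenvalues nevertheless carry little weight in any fixed direction.

\begin{lemma}\label{lem:gram}
Let $G=\sum_{i=1}^N\phi^K(W_i)\phi^K(W_i)^T$ with $N\leq2r$, and let $q\geq1$ be an integer with $qK\leq r$. Let $\Pi$ project onto the eigenspaces of $G$ with eigenvalues at most $12Br$. For every fixed vector $b$,
\[
E\{b^TG(\Id-\Pi)b\}\leq12Br\,4^{-q}|b|^2 .
\]
\end{lemma}

\begin{proof}
Say that a square integrable random vector has degree at most $q$ if it is a sum of functions of at most $q$ of the $W_i$'s. Let $E_i$ integrate out $W_i$. For such a vector $X$, the Hoeffding decomposition gives $\sum_i\|X-E_iX\|_2^2\leq q\|X\|_2^2$. Since $E_iX$ is independent of $W_i$, (C2) yields
\[
E(X^TGX)\leq2\sum_iE\{\phi^K(W_i)^TE_iX\}^2+2BK\sum_i\|X-E_iX\|_2^2\leq2B(N+qK)\|X\|_2^2\leq6Br\|X\|_2^2 .
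\]
If $X$ has degree at most $q-1$, then $GX$ has degree at most $q$. The Cauchy--Schwarz inequality for the nonnegative form $E(X_1^TGX_2)$ then gives
\[
\|GX\|_2^2=E\{(GX)^TGX\}\leq6Br\|GX\|_2\|X\|_2 .
\]
Iterating, $\|G^qb\|_2\leq(6Br)^q|b|$. The claim follows from $G(\Id-\Pi)\leq(12Br)^{1-2q}G^{2q}$.
\end{proof}

\begin{lemma}\label{lem:phase}
Suppose that the $r$ inputs $u_i$ of a phase are independent, uniform on $[-1/2,1/2]$, and independent of the covariates. Let $z(f)$ be the sum of $u_if(W_i)$ over this phase plus the sum of $F_i(u)f(W_i)$ over the next phase. Then $z(f)$ has mean zero given the covariates, and
\[
Ez(f)^2\leq25M^{10}\,r\sum_{h\geq1}\Lambda_h^{-6}\,e_{\lfloor r/\Lambda_h^5\rfloor}(f).
\]
\end{lemma}

\begin{proof}
Let $H\geq0$ be the number of rounds, so that $K_{H+1}=0$. For $h\leq H+1$, let $y^{(h)}$ consist of the inputs and the corrections of rounds $1,\ldots,h-1$, and put $z_h(f)=\sum_iy^{(h)}_if(W_i)$. Thus $z=z_{H+1}$. Given the covariates, each $y^{(h)}$ is an odd function of $u$, which proves the first claim. Within round $h$ we drop the subscript from $\Lambda_h$, $K_h$, $\gamma_h$ and $m_h$.

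{\bf Lipschitz bounds.} Since $\gamma|\psi_l|^2\leq B/\Lambda^4\leq1$,
\[
|S_l|^2=|S_{l-1}|^2-2\rho_l^2/\gamma+\rho_l^2|\psi_l|^2\leq|S_{l-1}|^2-\rho_l^2/\gamma .
\]
Also $|S_0|^2\leq12Br|y|^2$. The linear map $y\mapsto\rho=(\rho_1,\ldots,\rho_m)$ therefore satisfies
\[
|\rho|^2\leq12B\Lambda|y|^2,\qquad \rho_l^2\leq\gamma^2BK|S_0|^2\leq12B^2\Lambda^{-3}|y|^2 .
\]
As $1+12B\Lambda\leq\Lambda^2$, the map $y^{(h)}\mapsto y^{(h+1)}$ is $\Lambda_h$-Lipschitz. By induction, $u\mapsto y^{(h)}$ is $\Lambda_h$-Lipschitz. Hence $\rho$ and $\rho_l$, as functions of $u$, have squared Lipschitz constants at most $12B\Lambda^3$ and $12B^2/\Lambda$.

{\bf A backward recursion.} Let $f_l$ be the value of $f$ at the $l$th patient of the round. Put $b_m=0$ and
\[
b_{l-1}=b_l+\gamma\psi_l(f_l-\psi_l^Tb_l),\qquad l=m,\ldots,1,
\]
and let $g=b_0^T\phi^K\in\cH_K$. Direct substitution gives $b_{l-1}^TS_{l-1}=b_l^TS_l+\rho_lf_l$, so that $\sum_l\rho_lf_l=b_0^TS_0$. Write the $l$th correction as $-\rho_l+\zeta_l$, where $\zeta_l={\rm sign}(\rho_l)(|\rho_l|-\delta/2)_+$. Then
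\begin{equation}\label{dual}
z_{h+1}(f)=z_h(f-g)+R_1+R_2,\qquad R_1=b_0^T(\Id-\Pi)\Phi^Ty^{(h)},\qquad R_2=\sum_l\zeta_lf_l .
\end{equation}
The vector $b_0$ depends only on the covariates of round $h$. It is therefore independent of the inputs and of all covariates that enter $z_h$ and $\Phi$. Expanding the square and using $\gamma|\psi_l|^2\leq1$ gives $|b_{l-1}|^2\leq|b_l|^2+\gamma f_l^2$, and so
\begin{equation}\label{gsize}
E|b_0|^2\leq\Lambda\|f\|^2,\qquad E\|g\|^2\leq B\Lambda\|f\|^2\leq\Lambda^2\|f\|^2 .
\end{equation}

{\bf The remainders.} Apply (\ref{cube}) given the covariates, and then Lemma \ref{lem:gram} with $q=\Lambda^5$. This gives
\[
ER_1^2\leq\Lambda^2E\{b_0^T\Phi^T\Phi(\Id-\Pi)b_0\}\leq12B\Lambda^34^{-\Lambda^5}r\|f\|^2 .
\]
Almost everywhere, the gradient of $R_2$ in $u$ is the transposed Jacobian of $\rho$ applied to the vector with entries $f_l1(|\rho_l|>\delta/2)$. Both parts of (\ref{cube}) now give
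\[
ER_2^2\leq12B\Lambda^3\,E\sum_lf_l^21(|\rho_l|>\delta/2)\leq24B\Lambda^3e^{-\delta^2\Lambda/(96B^2)}r\|f\|^2 .
\]

{\bf A round cancels the features it uses.} Let $f=\beta^T\phi^K$. Then $\beta-b_{l-1}=(\Id-\gamma\psi_l\psi_l^T)(\beta-b_l)$, where $\psi_l$ is independent of $b_l$, and
\begin{equation}\label{contract}
E(\Id-\gamma\psi_l\psi_l^T)^2\leq\Id-\gamma E\psi_l\psi_l^T\leq(1-\gamma/B)\Id .
\end{equation}
We have $m\geq2^{-h-3}r$ and $2^h\leq\sqrt\Lambda$, so $\gamma m\geq\sqrt\Lambda/8$ and $E\|f-g\|^2\leq B^2e^{-\sqrt\Lambda/(8B)}\|f\|^2$. By (\ref{cube}) and the independence of $g$, $Ez_h(f-g)^2\leq2r\Lambda^2E\|f-g\|^2$. Now (\ref{dual}) and (\ref{Mchoice}) show that $\|z_{h+1}(f)\|_2\leq\Lambda_h^{-10}r^{1/2}\|f\|$ for $f\in\cH_{K_h}$. Also $\|z_1(f)\|_2\leq r^{1/2}\|f\|$ for every $f$. Interpreting $\cH_{K_0}$ as the space of all square integrable functions and $P_{K_0}$ as the identity, we obtain
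\begin{equation}\label{cancel}
\|z_h(f)\|_2\leq M^5\Lambda_h^{-5}r^{1/2}\|f\|,\qquad f\in\cH_{K_{h-1}},\quad1\leq h\leq H+1 .
\end{equation}

{\bf A round hardly disturbs any function.} For arbitrary $f$, we have $g\in\cH_{K_h}\subset\cH_{K_{h-1}}$. Apply (\ref{cancel}) to $g$ conditionally on $b_0$. Together with (\ref{dual}), (\ref{gsize}) and (\ref{Mchoice}), this gives
\begin{equation}\label{disturb}
\|z_{h+1}(f)-z_h(f)\|_2\leq\|z_h(g)\|_2+\|R_1+R_2\|_2\leq2M^5\Lambda_h^{-4}r^{1/2}\|f\| .
\end{equation}

{\bf Summing over rounds.} Write $f=\sum_{h=1}^{H+1}f^{(h)}$ with $f^{(h)}=(P_{K_{h-1}}-P_{K_h})f$. Then $f^{(h)}\in\cH_{K_{h-1}}$ and $\|f^{(h)}\|^2\leq e_{K_h}(f)$. Using (\ref{cancel}) for $z_h$ and (\ref{disturb}) for rounds $h,\ldots,H$,
\[
\|z(f^{(h)})\|_2\leq5M^5\Lambda_h^{-4}r^{1/2}e_{K_h}(f)^{1/2}.
\]
Sum over $h$ and apply the Cauchy--Schwarz inequality with $\sum_h\Lambda_h^{-2}\leq1$.
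\end{proof}

Consider now a whole series with independent uniform inputs. The sum $\sum_i\{u_i+F_i(u)\}f(W_i)$ is the sum over phases of the variables $z(f)$. Given the covariates, these variables are centered and independent, because they depend on disjoint sets of inputs. A phase of size $r$ occupies an interval of length $r$ on the scale $x$ of the number of remaining patients, and $x\leq2r$ on that interval. Since $e_K(f)$ is nonincreasing in $K$,
\[
\sum_{\rm phases}r\,e_{\lfloor r/\Lambda_h^5\rfloor}(f)\leq\int_0^ne_{\lfloor x/(2\Lambda_h^5)\rfloor}(f)\,dx\leq2\Lambda_h^5\sum_{K<n}e_K(f).
\]
Lemma \ref{lem:phase} and $\sum_h\Lambda_h^{-1}\leq1$ give
\begin{equation}\label{filter}
E\Big[\sum_i\{u_i+F_i(u)\}f(W_i)\Big]^2\leq50M^{10}\sum_{K<n}e_K(f).
\end{equation}

It remains to pass to the assignments. In (\ref{dither}), $v_{ia}+1/2$ is almost surely the fractional part of $U_i-c_{ia}$, and $c_{ia}\in(0,1)$ is determined by the covariates and $U_1,\ldots,U_{i-1}$. Hence, for each $a$, the variables $v_{1a},v_{2a},\ldots$ are independent and uniform on $[-1/2,1/2]$ given all covariates. Moreover,
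\[
\bar I_{ia}-c_a=\{u_i+F_i(u)\}+\{v_{ia}+F_i(v_{\cdot a})\}.
\]
Both terms have mean zero given the covariates, since $F$ is odd. This proves (C3). Applying (\ref{filter}) to each term and using the triangle inequality proves (\ref{balance}) for a series, and hence for the trial. Finally, with $c_{i0}=0$ and $c_{ik}=1$, the conditional probability $c_{ia}-c_{i,a-1}$ of treatment $a$ differs from $\pi_a$ by a sum or difference of two corrections, and so by at most $\delta$. \qed

\subsection*{Proof of Theorem \ref{th:limits}}

We use the following fact twice. If $q_0=0$ and $q_i\geq(1-\eta)q_{i-1}+x$ with $0<\eta\leq1$ and $x\geq0$, then
\begin{equation}\label{rec}
q_n\geq x\{1-(1-\eta)^n\}/\eta\geq(x/2)\min(n,1/\eta).
\end{equation}

(i) Let $D(i)=(D_1(i),\ldots,D_K(i))^T$ and $q_i=E|D(i)|^2$. By (C3), $W_i$ is independent of $D(i-1)$ and $E\{(I_{it}-\pi_t)^2\mid W_i\}=\tau$. Therefore
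\[
q_i-q_{i-1}\geq\tau K/B-2(\tau Bq_{i-1})^{1/2}\geq\tau K/(2B)-(2B^2/K)q_{i-1},
\]
and (\ref{rec}) gives the claim.

(ii) Let $J=\min\{n,\lfloor n\tau/(2B\Gamma)\rfloor\}$. Let $d_{ij}$ be the conditional mean of $(I_{it}-\pi_t)\phi_j(W_i)$ given the covariates and assignments of earlier patients. By (C2) and the Cauchy--Schwarz inequality, $\sum_{j\leq J}Ed_{ij}^2\leq B\tau$. For $j\leq J$,
\[
n\tau/(2B)\geq ED_j(n)^2=n\tau\|\phi_j\|^2+2\sum_iE\{D_j(i-1)d_{ij}\}\geq n\tau/B-2(n\Gamma j)^{1/2}\Big(\sum_iEd_{ij}^2\Big)^{1/2}.
\]
Thus $\sum_iEd_{ij}^2\geq n\tau^2/(16B^2\Gamma j)$, and summing over $j\leq J$ gives $\Gamma\geq\tau\log(J+1)/(16B^3)$. If $\Gamma\leq\tau n^{1/2}/(2B)$, then $J+1\geq n^{1/2}$ and the claim follows. Otherwise it follows from $n^{1/2}\geq\log n$. \qed

\subsection*{Proof of Theorem \ref{th:inference}}

Let $\varepsilon_{ia}=Y_i^{(a)}-\mu_a(W_i)$. Then $\hat\theta_i-\theta=\xi_i+R_i$, where
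\begin{align*}
\xi_i&=\mu_t(W_i)-\mu_s(W_i)-\theta+I_{it}\varepsilon_{it}/\pi_t-I_{is}\varepsilon_{is}/\pi_s,\\
R_i&=(I_{it}/\pi_t-1)(\mu_t-\hat g_{it})(W_i)-(I_{is}/\pi_s-1)(\mu_s-\hat g_{is})(W_i).
\end{align*}
By (C1) and (C3), the $\xi_i$'s are martingale differences with $E\xi_i^2=\sigma^2$.

(i) Let $R'$ be the sum of the $R_i$'s over one series. Given everything in the other series and the covariates of its own series, $R'$ has mean zero by Theorem \ref{th:balance}. It is therefore centered, and uncorrelated with the $\xi_i$'s of the other series and with every $\mu_t(W_i)-\mu_s(W_i)$. If we also condition on the assignments of its own series, then $R'$ is fixed, while the $\varepsilon_{ia}$'s of that series still have mean zero. Hence $R'$ is uncorrelated with $\sum_i\xi_i$. It follows that $\hat\theta$ is unbiased and
\begin{equation}\label{identity}
\cL_n=E\Big(\sum_{i=1}^nR_i\Big)^2 .
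\end{equation}
The right side involves four sums, one for each series and arm. Apply (\ref{balance}) to each, conditionally on the other series.

(ii) Since $e_K(f)\leq\|f\|^2$, conditional applications of (\ref{balance}) and Markov's inequality give $\sum_iR_i=o_p(n^{1/2})$. In the same way, $\sum_iR_i^2=o_p(n)$.

Let $O_i=(W_i,Y_i^{(1)},\ldots,Y_i^{(k)})$. For a bounded function $q$, split $q(O_i)$ into its conditional mean given $W_i$ and a residual. By (\ref{balance}) and (C3), $E\{\sum_i(I_{ia}-\pi_a)q(O_i)\}^2=O(n)$. By truncation, $n^{-1}\sum_iI_{ia}q(O_i)\to\pi_aEq(O_1)$ in probability for every integrable $q$. Because $\xi_i^2=\sum_aI_{ia}q_a(O_i)$ for integrable functions $q_a$, we obtain $n^{-1}\sum_i\xi_i^2\to\sigma^2$ in probability. Also $n^{-1}E\max_i\xi_i^2\to0$, since $\xi_i^2\leq\sum_aq_a(O_i)$. For martingale differences, these two limits imply $n^{-1/2}\sum_i\xi_i\xrightarrow{d}N(0,\sigma^2)$ \citep[Theorem 3.2]{HH}. Both claims follow. \qed

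\subsection*{Proof of Theorem \ref{th:minimax}(i)}

Fix an arm and a series, and write $\mu$, $\hat g$ and $e_l=e_l(\mu)$, with $e_{1/2}=e_0$. On $\cP(\lambda)$,
\begin{equation}\label{tails}
e_0\leq B(n^2+1),\qquad e_l\leq B\sum_{j>l}\lambda_j\leq B\quad(l\geq1).
\end{equation}
Let $\Psi'=\sum_{j>K_*}\min(j,n)\lambda_j$. Since $1\leq K_*\leq n+1$, we have $K_*^2/n+\Psi'\leq C\Psi_n(\lambda)$. By Theorem \ref{th:inference}(i) it suffices to prove
\begin{equation}\label{goal}
\sum_{l<n}E\,e_l(\mu-\hat g)\leq C(K_*^2/n+\Psi').
\end{equation}
If $L_*$ does not exist, then $n\leq C$ and (\ref{goal}) is trivial. Otherwise $cn\leq L_*\leq n$. The number of eligible patients is binomial with mean at least $n\pi_a/6$, and it is independent of the patient data. It is too small with probability at most $e^{-cn}$, and this event contributes at most $ne_0e^{-cn}\leq C/n$. We may therefore treat the seven groups as independent random samples. Below, $K$ and $L$ range over $1,2,4,\ldots,L_*$. Let $\beta_K$ be the coefficient vector of $P_K\mu$, with $\beta_{1/2}=0$, and put
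\[
\kappa_K=\sum_{L\leq K}(L/n)^4e_{L/2}.
\]

\begin{lemma}\label{lem:sgd}
Write $b_K=b_K'+b_K''$, where the two terms result from applying (\ref{sgd}) to the responses $\mu(W)$ and $Y-\mu(W)$. Then
\[
E|b_K'-\beta_K|^2\leq C(\kappa_K+Ke_K/n),\qquad E(b_K''b_K''^T)\leq(C/n)\Id .
\]
\end{lemma}

\begin{proof}
In stage $L$, put $\gamma=1/(BL)$ and $K'=\min(L,K)$. Then $\gamma BK'\leq1$ and $(1-\gamma/B)^{M_1L}\leq e^{-4}\leq1/32$.

For $b'$, let $x$ be the current error relative to $\beta_{K'}$. Since $\mu-P_{K'}\mu$ is orthogonal to $\cH_{K'}$, the expected squared error after one update is at most
\[
|x|^2-2\gamma\|x^T\phi^{K'}\|^2+\gamma^2BK'\big(\|x^T\phi^{K'}\|^2+e_{K'}\big)\leq(1-\gamma/B)|x|^2+\gamma^2BK'e_{K'} .
\]
Over the stage, the initial mean squared error is thus divided by at least 32, and at most $BK'e_{K'}/L$ is added. At the start of a stage $L\leq K$ the target changes, with $|\beta_L-\beta_{L/2}|^2\leq Be_{L/2}$. The mean squared error $\Delta_L$ at the end of stage $L$ therefore satisfies
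\[
\Delta_L\leq\Delta_{L/2}/16+2Be_{L/2}\quad(L\leq K),\qquad \Delta_L\leq\Delta_{L/2}/16+BKe_K/L\quad(L>K),
\]
with $\Delta_{1/2}=0$. Iterating up to $L_*$ gives the first bound.

For $b''$, let $x$ now be the largest eigenvalue of the second moment matrix. By (\ref{contract}) and $\var(Y\mid W)\leq1$, one update replaces $x$ by at most $(1-\gamma/B)x+\gamma^2B$. A stage replaces it by at most $x/32+B/L$. By induction, $x\leq2B/L$ at the end of stage $L$.
\end{proof}

Let $d_K=\beta_K-\beta_{K/2}$, so that $|d_K|^2\leq Be_{K/2}$. By (\ref{tails}), $\kappa_K\leq CK/n$, and Lemma \ref{lem:sgd} gives $E|X_K^{(0)}-d_K|^2\leq CK/n$. As the groups are independent, the risk at level $K$ satisfies
\[
r_K=E|1({\rm kept})X_K^{(0)}-d_K|^2\leq C(K/n)\,\pr({\rm kept})+|d_K|^2\,\pr(\mbox{not kept}).
\]
If $|d_K|^2\geq3K/n$ and the six test vectors all lie within $|d_K|/4$ of $d_K$, then each inner product is at least $7|d_K|^2/16>K/n$, and the level is kept. By Markov's inequality, $|d_K|^2\pr(\mbox{not kept})\leq CK/n$ in all cases. Hence
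\begin{equation}\label{risk1}
r_K\leq CK/n .
\end{equation}

For a second bound, use Lemma \ref{lem:sgd} to write $X_K^{(l)}=w_l+\eta_l$, where $E(\eta_l\eta_l^T)\leq(C/n)\Id$ and $x_K=E|w_l|^2\leq C(e_{K/2}+\kappa_K)$. By independence of the groups,
\[
E(\eta_1^T\eta_2)^2\leq CK/n^2,\qquad E(w_1^T\eta_2)^2\leq Cx_K/n,\qquad E|w_1^Tw_2|\leq x_K .
\]
One inner product thus exceeds $K/n$ with probability at most $\min\{1,C(1+nx_K)/K\}$. Taking the third power, $\pr({\rm kept})\leq C(K^{-3}+nx_K/K)$, and so
\begin{equation}\label{risk2}
r_K\leq C\{1/(nK^2)+e_{K/2}+\kappa_K\}.
\end{equation}

Now $\mu-\hat g=(\mu-P_{L_*}\mu)+\sum_Kh_K$, with $h_K\in\cH_K$ and $E\|h_K\|^2\leq Br_K$. Consequently
\[
\sum_{l<n}e_l(\mu-\hat g)\leq2ne_{L_*}+2\sum_{l\geq0}\Big(\sum_{K>l}\|h_K\|\Big)^2
=2ne_{L_*}+2\sum_{K,L}\min(K,L)\|h_K\|\|h_L\| .
\]
Because $K$ and $L$ are powers of two, the last sum is at most $C\sum_KK\|h_K\|^2$. We bound the resulting terms one at a time.

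If $L_*\geq K_*$, then $ne_{L_*}\leq C\Psi'$ by (\ref{tails}), and otherwise $ne_{L_*}\leq Bn\leq CK_*^2/n$. By (\ref{risk1}), $\sum_{K<2K_*}Kr_K\leq CK_*^2/n$. For $K\geq2K_*$ we use (\ref{risk2}). Its first term contributes $\sum_K1/(nK)\leq2/n$. Its second contributes $\sum_{K\geq2K_*}Ke_{K/2}\leq4B\Psi'$ by (\ref{tails}). For its third,
\[
\sum_KK\kappa_K\leq2\sum_LL(L/n)^3e_{L/2}\leq C(1/n+K_*^2/n+\Psi'),
\]
on separating $L=1$, $1<L<2K_*$ and $L\geq2K_*$. This proves (\ref{goal}).

For a fixed population, $e_l\to0$ as $l\to\infty$, and hence $\kappa_{L_*}\to0$. For any $\epsilon>0$, (\ref{risk1}) gives $\sum_{K\leq\epsilon n}r_K^{1/2}\leq C\epsilon^{1/2}$. The levels $K>\epsilon n$ are bounded in number, and each has $r_K\to0$ by (\ref{risk2}). Therefore $\|\mu-\hat g\|\leq e_{L_*}^{1/2}+\sum_K\|h_K\|\to0$ in probability. \qed

\subsection*{Proof of Theorem \ref{th:minimax}(ii)}

{\bf Reduction to a quadratic form.} We use the van Trees inequality \citep{GL} in the following form. Let $Y\sim N(X\vartheta,\Id)$ with $X$ fixed, and let the variables $\vartheta_j/d_j$ be independent with density $(15/16)(1-x^2)^2$ on $[-1,1]$, which has Fisher information 10. For all vectors $\ell$ and $z$ and every estimator $\hat\theta$,
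\begin{equation}\label{vT}
E(\hat\theta-\ell^T\vartheta)^2\geq2\ell^Tz-|Xz|^2-10\sum_jz_j^2/d_j^2 .
\end{equation}

Fix a finite $J$ with $\lambda_J>0$, and consider the populations
\[
Y^{(a)}=\alpha_a+\sum_{j\leq J}\beta_j\phi_j(W)+\varepsilon,\qquad |\alpha_a|\leq n/2,\qquad \beta_j^2\leq\min(\lambda_j,1/n),
\]
where $\varepsilon$ is standard normal and independent of $W$. They belong to $\cP(\lambda)$, with $\theta=\alpha_t-\alpha_s$ and $\sigma^2=1/\pi_t+1/\pi_s$. Give $(\alpha,\beta)$ the above prior on this rectangle. Let $\omega_j=\min(\lambda_j,1/n)/10$, $\Omega={\rm diag}(\omega_1,\ldots,\omega_J)$ and $A_i=I_{it}/\pi_t-I_{is}/\pi_s$. From now on $\psi_i=\phi^J(W_i)$, $\Phi$ has rows $\psi_1^T,\ldots,\psi_n^T$, and $D=\Phi^TA$. By (C3),
\begin{equation}\label{A2}
E(A_i^2\mid W_1,\ldots,W_n)=\sigma^2 .
\end{equation}

Apply (\ref{vT}) given the covariates and the auxiliary random numbers. Choose $nz$ to have entry $1/\pi_t$ for $\alpha_t$, entry $-1/\pi_s$ for $\alpha_s$, zero for the other $\alpha_a$'s, and $-b$ for $\beta$. Then $n^2$ times the conditional Bayes risk is at least
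\[
2n\sigma^2-|A-\Phi b|^2-b^T\Omega^{-1}b-40\sigma^4/n^2 .
\]
Maximize over $b$, take expectations, and use $E|A|^2=n\sigma^2$. This gives
\begin{equation}\label{reduce}
\sup_{\cP(\lambda)}\cL_n\geq EQ(\Omega)-C/n^2,
\end{equation}
where
\begin{align}
Q(\Omega)&=\max_b\{2b^TD-b^T\Omega^{-1}b-|\Phi b|^2\}=D^T(\Omega^{-1}+\Phi^T\Phi)^{-1}D\label{Qmax}\\
&=\min_{x\in\mathbb R^n}\{|x|^2+(D+\Phi^Tx)^T\Omega(D+\Phi^Tx)\}.\nonumber
\end{align}
The last expression defines $Q$ for singular $\Omega$ as well. It shows that $Q$ is nondecreasing and concave in $\Omega$, with $Q(0)=0$.

\begin{lemma}\label{lem:lower}
Let $\Omega$ be any nonnegative diagonal matrix with nonincreasing entries, largest entry $\omega\in(0,1/n]$ and trace $T\leq1$. Under (C3),
\[
EQ(\Omega)\geq cT\min(n,T/\omega)-C\omega .
\]
\end{lemma}

\begin{proof}
Discard the coordinates on which $\Omega$ vanishes. Let
\[
V_i=\Omega^{-1}+\sum_{l\leq i}\psi_l\psi_l^T,\qquad b_i=V_i^{-1}\sum_{l\leq i}A_l\psi_l,\qquad Q_i=b_i^TV_ib_i ,
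\]
so that $Q_0=0$ and $Q_n=Q(\Omega)$. Put $h_i=\psi_i^TV_{i-1}^{-1}\psi_i$ and $g_i=\psi_i^Tb_{i-1}$. The quantity $\sum_{l\leq i}A_l^2-Q_i$ is the minimum of a ridge criterion, and adding observation $i$ increases this minimum by $(A_i-g_i)^2/(1+h_i)$. Summation by parts and (C2) give $h_i\leq\psi_i^T\Omega\psi_i\leq BT\leq B$. Therefore
\[
Q_i-Q_{i-1}=\frac{A_i^2h_i+2A_ig_i-g_i^2}{1+h_i}\geq\frac{A_i^2h_i}{1+B}-2|A_ig_i|-g_i^2 .
\]
Since the scheme is sequential, $\psi_i$ is independent of $(V_{i-1},b_{i-1})$. With $q_i=EQ_i$, this gives $Eg_i^2\leq BE|b_{i-1}|^2\leq B\omega q_{i-1}$. By Jensen's inequality it also gives
\[
Eh_i\geq B^{-1}E\,\tr\,V_{i-1}^{-1}\geq B^{-1}\tr(\Omega^{-1}+nB\,\Id)^{-1}\geq T/\{B(1+B)\}.
\]
Let $\kappa=T/(4B^3)\leq1$. By (\ref{A2}),
\[
q_i-q_{i-1}\geq\sigma^2\kappa-2\sigma(B\omega q_{i-1})^{1/2}-B\omega q_{i-1}\geq\sigma^2\kappa/2-\eta q_{i-1},\qquad\eta=3B\omega/\kappa .
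\]
If $\eta\leq1$, the claim follows from (\ref{rec}). If $\eta>1$, then $T^2/\omega\leq144B^8\omega$, and the claim follows from $Q\geq0$.
\end{proof}

{\bf Combining scales.} Let $\Omega_K$ be diagonal with its first $K$ entries equal to $1/n$ and the others zero. With $\omega_{J+1}=0$, we have $\Omega=\sum_{K\leq J}n(\omega_K-\omega_{K+1})\Omega_K$, where the weights are nonnegative and sum to at most one. By concavity, monotonicity and Lemma \ref{lem:lower} applied to $\Omega_{\min(K,n)}$,
\[
EQ(\Omega)\geq c\sum_{K\leq J}(\omega_K-\omega_{K+1})\min(K,n)^2-C/n\geq c\sum_{j\leq\min(J,n)}j\,\omega_j-C/n .
\]
If $J>n$, apply the lemma also to the matrix with entries $\min(\omega_j,\omega_n)$. Its trace lies between $n\omega_n$ and 1, so that
\[
EQ(\Omega)\geq cn\sum_{n<j\leq J}\omega_j-C/n .
\]
Average the two bounds, insert the result in (\ref{reduce}), and take the supremum over $J$. \qed

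\subsection*{Proof of Theorem \ref{th:discrete}}

We keep the notation of the preceding proof, and let $T=\tr\,\Omega\leq1$. Put
\[
\tilde\psi_i=\psi_i-E(\psi_i\mid Z_i),\qquad \tilde D=\sum_iA_i\tilde\psi_i,\qquad \tilde T=E(\tilde\psi_1^T\Omega\tilde\psi_1).
\]
Given the $Z_i$'s and the auxiliary random numbers, the $A_i$'s are fixed and the $\tilde\psi_i$'s are independent and centered. Together with (\ref{A2}), this gives $E(\tilde D^T\Omega D)=E(\tilde D^T\Omega\tilde D)=n\sigma^2\tilde T$ and
\begin{align*}
E|\Phi\Omega\tilde D|^2&\leq2\sum_iE\{A_i^2(\psi_i^T\Omega\tilde\psi_i)^2\}+2\sum_{i\neq l}E\{A_l^2(\psi_i^T\Omega\tilde\psi_l)^2\}\\
&\leq2n\sigma^2BT\tilde T+2n^2\sigma^2B\omega_1\tilde T\leq4Bn\sigma^2\tilde T .
\end{align*}
Taking $b=\Omega\tilde D/(5B)$ in (\ref{Qmax}) yields $EQ(\Omega)\geq n\sigma^2\tilde T/(5B)$. The second moment matrix of $E(\psi_1\mid Z_1)$ has rank at most $|\cZ|$ and eigenvalues at most $B$. Hence $\tilde T\geq T/B-B|\cZ|/n$. The supremum of $nT$ over $J$ is $N_n(\lambda)/10$, so (\ref{reduce}) proves the lower bound.

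For the upper bound, realize simple randomization by setting $F=0$ in (\ref{dither}). The identity (\ref{identity}) remains valid and gives $\cL_n\leq Cn\max_{i,a}E\|\mu_a-\hat g_{ia}\|^2$. Replace (\ref{fit}) by $b_K^T\phi^K$, where $K$ is the smaller of $L_*$ and the power of two in $[K_*,2K_*)$. The cases in which the fit is set to zero contribute at most $C$, as before. Lemma \ref{lem:sgd} and (\ref{tails}) then give $\cL_n\leq C\{K+n\max_ae_K(\mu_a)\}\leq CN_n(\lambda)$. \qed

\end{document}
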